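# On the Dependence of NID Near-ignorance Models on the Number of Observed Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how near-ignorance models built from Normalized Infinitely Divisible (NID) distributions can depend on the number $k$ of categories observed in $N$ trials. In the models of Mangili and Benavoli, the upper probability of a new category either ignores $k$ or grows about linearly with it. Let $S_k$ be the least constant such that this upper probability never exceeds $S_k/N$. For every homogeneous NID model (one Lévy measure shared by all categories) with a finite moment of some positive order, we prove that $S_k$ is either bounded or at least $ak$, where $a>0$ is the tail index. The normalized 1/2-stable model attains equality. The moment assumption is sharp. For every nondecreasing concave $g$ with $g(0)=0$ and $g(1)=1$, we construct a homogeneous model in which $S_k$ and the worst-case imprecision constant are both of order $g(k)$, and whose Lévy tail integrates any prescribed nondecreasing function that grows more slowly than every power. If homogeneity is given up, the upper probability can be made exactly $g(k)/N$.

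**Keywords.** Prior near-ignorance, Normalized Infinitely Divisible distribution, probability of a new category, tail index.

## 1 Introduction

Walley's *Imprecise Dirichlet Model* (IDM) [1] is the standard description of prior near-ignorance for categorical data. Suppose that $N\ge1$ i.i.d. observations fall into $m$ categories with unknown probabilities $P_1,\dots,P_m$, and let $n=(n_1,\dots,n_m)$ be the counts. For a set $A$ of categories, write $P_A=\sum_{i\in A}P_i$ and $n_A=\sum_{i\in A}n_i$. Let $k$ be the number of observed categories and, when $k<m$, let $P_0$ be the total probability of the unobserved ones. The IDM with prior strength $s$ gives a new category the upper probability

$$\overline E[P_0|n]=\frac{s}{N+s}.\tag{1}$$

This value is the same whether the observations are all equal or all different. The reason is the *Representation Invariance Principle* (RIP), by which posterior inferences must survive the splitting and merging of categories.

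Mangili and Benavoli [2, 3] looked for alternatives among the *Normalized Infinitely Divisible* (NID) distributions [4]. They retained near-ignorance, the symmetry and embedding principles (SP, EP), and convergence of the posterior bounds to the relative frequencies (LCP). For their Normalized 2dof Gamma (N2dG) and Normalized 1/2-Stable (N1/2S) models they obtained, respectively,

$$\overline E[P_0|n]=\min\left(1,\frac sN\right),\qquad \overline E[P_0|n]=\frac{k}{2N}.\tag{2}$$

For their Normalized Inverse-Gaussian (NIG) model they found numerically an almost linear dependence on $k$.

Each formula in (2) has a drawback. The first disregards the variety of the sample. The second leaves an imprecision of $1/2$ whenever all observations differ, however large $N$ is. It is therefore natural to ask whether other members of the class give intermediate bounds, such as $\sqrt k/N$.

We answer this question in terms of the tails of the variables that are normalized. A model is called homogeneous when all categories share one Lévy measure, as they do in the IDM, N1/2S and NIG.

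In Section 3 we prove a lower bound for individual NID priors. It implies that, for a homogeneous model with a finite moment of some positive order, the best bound of the form $S_k/N$ has $S_k$ either bounded or at least linear in $k$. The N1/2S model attains the lower bound for every $k$, and the NIG model admits no bound of this form.

In Section 4 we show that slightly heavier tails allow every concave rate of growth in $k$. The upper bounds there hold uniformly over events, samples and numbers of categories. Section 5 gives non-homogeneous models with closed-form inferences.

## 2 The NID class

Let $X_1,\dots,X_m$ be independent, strictly positive, infinitely divisible variables with sum $W$. The law of $P_i=X_i/W$, $i=1,\dots,m$, is an NID prior. Put

$$\psi_i(u)=-\log E[e^{-uX_i}],\qquad \pi_{i,j}(u)=\frac{E[(uX_i)^je^{-uX_i}]}{j!}.$$

The identity $\Gamma(N)W^{-N}=\int_0^\infty u^{N-1}e^{-uW}du$ gives

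$$E\Big[\prod_iP_i^{n_i}\Big]=\frac{\prod_in_i!}{\Gamma(N)}\int_0^\infty\prod_i\pi_{i,n_i}(u)\,\frac{du}u.\tag{3}$$

Following [5], let $U$ have density proportional to $u^{-1}\prod_i\pi_{i,n_i}(u)$. Dividing two instances of (3), we get

$$N\,E[P_i|n]=n_i+E[d_{i,n_i}(U)],\qquad d_{i,j}=\frac{(j+1)\pi_{i,j+1}}{\pi_{i,j}}-j=-\frac{u\pi_{i,j}'}{\pi_{i,j}}.\tag{4}$$

In particular, $d_{i,0}(u)=u\psi_i'(u)$. When studying $P_0$, we number the observed categories $1,\dots,k$ and write $X_0$ for the sum of the remaining variables.

### 2.1 Homogeneous models

Let $\nu$ be a measure of infinite mass on $(0,\infty)$ with $\int\min(1,x)\,\nu(dx)<\infty$, and set

$$\psi(u)=\int_0^\infty(1-e^{-ux})\,\nu(dx),\qquad L(u)=u\psi'(u).$$

The *homogeneous model* of $\nu$ consists of the NID priors with $\psi_i=t_i\psi$, where $t_i>0$ and $\sum_it_i=1$. Since $E[P_i]=t_i\int_0^\infty\psi'e^{-\psi}du=t_i$, it satisfies near-ignorance, SP and EP. Merging categories adds their weights $t_i$, so the model is closed under merging. Define

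$$s^*=\sup_{u>0}L(u),\qquad a=\sup\Big\{b\ge0:\int_1^\infty x^b\,\nu(dx)<\infty\Big\}.$$

We call $a$ the *tail index*. For $b>0$, the last integral is finite if and only if $E[X_i^b]<\infty$ [6, Th. 25.3].

**Example 1.** The IDM has $\psi(u)=s\log(1+u)$, so $s^*=s$ and $a=\infty$. The N1/2S model has $\psi(u)=s\sqrt{2u}$, so $s^*=\infty$ and $a=1/2$. The NIG model has $\psi(u)=s(\sqrt{1+2u}-1)$, so $s^*=a=\infty$. ■

We measure the dependence on $k$ by

$$S_k=\sup N\,\overline E[P_0|n],\qquad I_k=\sup N\big(\overline E[P_A|n]-\underline E[P_A|n]\big).\tag{5}$$

The suprema run over all $m$, all samples of any size with exactly $k$ observed categories and, for $I_k$, all events $A$.

One limit of the priors will be useful. Let $\tau_j(u)=\int(ux)^je^{-ux}\nu(dx)/j!$, so that $\tau_1=L$. Then

$$\sum_{j\ge0}\pi_{i,j}(u)z^j=e^{-t_i\psi(u(1-z))}=\exp\Big(-t_i\psi(u)+t_i\sum_{j\ge1}\tau_j(u)z^j\Big).\tag{6}$$

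Hence, for $j\ge1$, the function $e^{t_i\psi}\pi_{i,j}/t_i$ is a polynomial in $t_i$ with nonnegative coefficients and constant term $\tau_j$. As $t_1=\dots=t_k\downarrow0$, dominated convergence shows that $E[P_0|n]$ tends to

$$q(n)=\frac1N\,\frac{\int_0^\infty L(u)\,e^{-\psi(u)}\prod_{i=1}^k\tau_{n_i}(u)\,du/u}{\int_0^\infty e^{-\psi(u)}\prod_{i=1}^k\tau_{n_i}(u)\,du/u}.\tag{7}$$

This is the probability of a new value under the corresponding normalized random measure with a diffuse base measure [5]. We always have $q(n)\le\overline E[P_0|n]$, with equality for the IDM and N1/2S.

If instead $t_1=\dots=t_k\to1/k$, then (3) stays bounded away from zero while $E[P_0]\to0$. Thus $\underline E[P_0|n]=0$, and consequently $S_k\le I_k$.

## 3 A lower bound for NID priors

The first result concerns a single prior and does not require homogeneity.

**Theorem 1.** *Let $X_0,\dots,X_k$ be independent and strictly positive. Put $s_0=\sup_{u>0}u\psi_0'(u)$ and $a_i=\sup\{b\ge0:E[X_i^b]<\infty\}$.*

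*(i) For all positive counts $n_1,\dots,n_k$, we have $N\,E[P_0|n]\le s_0$.*

*(ii) If $s_0=\infty$, then*

$$\limsup_{N\to\infty}\ \max_{n}\ N\,E[P_0|n]\ \ge\ a_1+\dots+a_k,\tag{8}$$

*where the maximum is over positive counts $n_1,\dots,n_k$ with sum $N$.* ■

All proofs are in the Appendix. Theorem 1 says that, unless an IDM-type bound holds, each observed category contributes its tail index to the worst-case constant. In a homogeneous model these indices are equal, and this produces a gap.

**Corollary 1.** *In every homogeneous model, $S_k\le s^*$ and $S_k\to s^*$ as $k\to\infty$. If the sequence $S_k$ is not bounded by a finite constant, then*

$$I_k\ge S_k\ge ak\qquad\text{for every }k\ge1.\tag{9}$$

*If $s^*<\infty$ and $\nu(dx)=\kappa(x)\,dx/x$ with $\kappa$ nonincreasing, then also $I_k\le2s^*$.* ■

Thus no homogeneous model with $a>0$ has $S_k$ of order $\log k$, $\sqrt k$ or $k/\log k$. By (2), the N1/2S model has $S_k=k/2=ak$. Its bound is therefore the best possible among homogeneous models with its tail index and unbounded $S_k$. For the NIG model, (9) gives $S_1=\infty$: even after $N$ identical observations, its upper probability of a new category is not $O(1/N)$.

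The statements about $S_k$ remain true if each $X_i$ may also be multiplied by a free scale $\beta_i$, as in N2dG. Enlarging the set of priors preserves the lower bounds, and $u\psi_0'(u)=\sum_{i>k}t_iL(\beta_iu)\le s^*$ preserves the upper bound.

The condition $a>0$ can be replaced by a condition on the predictions.

**Corollary 2.** *Suppose that one two-category prior of a homogeneous model satisfies $\liminf_{N\to\infty}N\,E[P_0|n]\ge c>0$ along the samples of $N$ identical observations. Then either $S_k$ is bounded, or $S_k\ge ck$ for every $k$.* ■

For the limit (7), a two-sided version holds without any moment assumption. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

**Theorem 2.** *Consider a homogeneous model. Suppose that there are a positive function $g$ and constants $0<c\le C<\infty$ such that*

$$c\,\frac{g(k)}N\le q(n)\le C\,\frac{g(k)}N$$

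*for all samples. Then $g(k)\asymp1$ or $g(k)\asymp k$.* ■

The IDM and N1/2S realize the two cases.

## 4 Homogeneous models with sublinear imprecision

We now show that the gap disappears once every power moment is allowed to be infinite. Take two functions on $[0,\infty)$ with the following properties:

- $\lambda$ is concave and nondecreasing, with $\lambda(0)=1$ and $\lambda(v)\le1+v/2$;
- $h$ is nondecreasing, $h(v)/v$ is nonincreasing, $0\le h(v)\le v/2$, and $\int_0^\infty e^{-h(v)}dv<\infty$.

They define a Lévy measure of infinite mass by

$$\nu(dx)=\kappa(x)\frac{dx}x,\qquad \kappa(x)=\begin{cases}\lambda(\log(1/x)),&x\le1,\\ e^{-h(\log x)},&x>1.\end{cases}\tag{10}$$

**Proposition 1.** *There is an absolute constant $C_0$ such that every prior in the homogeneous model of (10) satisfies*

$$\big|N\,E[P_A|n]-n_A\big|\le C_0\inf_{v>0}\left\{\lambda(v)+k\,\frac{1+h(v)+\log\lambda(v)}v\right\}\tag{11}$$

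*for all $m$, all events $A$ and all samples with $k$ observed categories.* ■

These models therefore satisfy LCP. As sets of proper priors updated by Bayes' rule, they also satisfy the likelihood principle and coherence [7, Th. 7.8.1]. Suitable choices of $\lambda$ and $h$ give every concave rate.

**Theorem 3.** *Let $g$ be concave and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(1)=1$. Let $w:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\log w(x)/\log x\to0$ as $x\to\infty$. Then there are a homogeneous model with $\int_1^\infty w\,d\nu<\infty$ and constants $0<c\le C<\infty$ such that*

$$c\,g(k)\le S_k\le I_k\le C\,g(k)\qquad\text{for every }k\ge1.\ \blacksquare$$

Corollary 1 and Theorem 3 locate the threshold. Integrability of $x^b$ for a single $b>0$ excludes every unbounded sublinear rate. Integrability of a function such as $x^{1/\log\log x}$ at infinity excludes no concave rate.

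The lower bound in Theorem 3 is obtained from samples with very large counts. In the following model the dependence on $k$ already appears for samples without repetitions.

**Corollary 3.** *In (10), take $\kappa(x)=1+\frac12\log(1/x)$ for $x\le1$ and $\kappa(x)=(1+\frac14\log x)^{-2}$ for $x>1$. Then $I_k\le C\sqrt{k\log(k+1)}$ for an absolute constant $C$. After $N\ge12$ different observations, the upper probability of a new category is at least $1/(19\sqrt N)$.* ■

Since $k\le N$, the imprecision of this model tends to zero uniformly over all possibility spaces, events and samples. Its upper probability of a new category is nevertheless $O(1/N)$ after identical observations and at least of order $1/\sqrt N$ after different ones. The constants in this section have not been optimized.

## 5 Non-homogeneous models in closed form

Theorem 1 leaves a second route to sublinear growth, which is to let the tail indices vary. Let $g$ be concave and nondecreasing, with $g(0)=0$ and $0<g(1)\le1$. Take $X_i=\beta_i/G_i$, where the $G_i$ are independent Gamma variables with shapes $a_i$ and unit scale. Then $X_i$ is infinitely divisible [8] and has tail index $a_i$. Consider all such priors with

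$$\beta_i>0,\qquad a_i>0,\qquad \sum_{i\in A}a_i\le g(|A|)\ \text{ for every }A.\tag{12}$$

**Theorem 4.** *Let $A$ be a nonempty proper set of categories, and let $k_A$ be the number of observed categories in $A$. For $N\ge1$, the model (12) gives*

$$\underline E[P_A|n]=\frac{n_A-g(k_A)}N,\qquad \overline E[P_A|n]=\frac{n_A+g(k-k_A)}N.\tag{13}$$

*In particular, $\overline E[P_0|n]=g(k)/N$.* ■

The model is symmetric, and the free scales make the prior probability of every nontrivial event vacuous. It thus satisfies near-ignorance, SP and EP, and LCP follows from (13). Its priors, however, are not closed under merging. The choices $g(k)=\min(k,1)$ and $g(k)=k/2$ reproduce the bounds given in [2] for N2dG with $s=1$ and for N1/2S.

The proof also shows that normalized inverse-Gamma variables give equality in (8), for any finite positive $a_1,\dots,a_k$.

## 6 An example with a bag of marbles

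Following [1, 2], suppose that $N$ marbles have been drawn from a bag, and consider the event that the next one has a new colour. Table 1 compares the closed-form models in the two extreme situations examined in [2].

| | IDM | N2dG | N1/2S | (12) with $g(k)=\sqrt k$ |
|---|---|---|---|---|
| $k=1$, $N=100$ | 0.0099 | 0.0100 | 0.0050 | 0.0100 |
| $k=N=100$ | 0.0099 | 0.0100 | 0.5000 | 0.1000 |
| $k=1$, $N=1000$ | 0.0010 | 0.0010 | 0.0005 | 0.0010 |
| $k=N=1000$ | 0.0010 | 0.0010 | 0.5000 | 0.0316 |

Table 1: Upper probability of a new colour ($s=1$).

Only the last column both responds to variety and tends to zero in both situations. By Corollary 1, no homogeneous model with a finite moment of positive order can match the rule $\sqrt k/N$, even up to constant factors.

For the NIG model with $k=1$, the values reported in [2] are $0.0321$ for $N=100$ and $0.0066$ for $N=1000$. Multiplied by $N$, they rise from $3.2$ to $6.6$, in line with $S_1=\infty$.

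## 7 Differences with earlier results

The contrast between RIP and linear dependence on $k$ was observed in [2] for three particular models. The journal version [3] adds inference formulae for the general class and reports the same contrast for its three models. Corollary 1 and Theorem 3 concern arbitrary Lévy measures and identify the tail condition under which such a contrast is unavoidable.

The closest results in Bayesian nonparametrics are exact characterizations. Lijoi, Prünster and Walker [9] identify the normalized random measures of Gibbs type with the generalized Gamma family. Bacallado et al. [10] study sufficientness postulates for Gibbs-type priors. These results assume that predictions depend on the sample exactly through certain statistics, whereas Theorem 2 assumes this only up to constant factors. Slowly varying frequencies are familiar in occupancy theory [11], where the samples studied are typical ones. The bound (11) has to cover every sample and every choice of weights.

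Several ingredients of the proofs come from elsewhere:

- The truncation in the proof of Theorem 1 is a converse form of the estimates for tails of products in [12, 13].
- Differencing the compound Poisson recursion is a device from the theory of discrete self-decomposable laws [14].
- Tails heavier than every power are used to limit the influence of conflicting information in robust Bayesian analysis [15].
- The control of posterior means through logarithmic derivatives, used for Theorem 4, goes back in this field to [16, 17].

## 8 Conclusions

For homogeneous NID models with a finite moment of some positive order, the worst-case constant in the upper probability of a new category is either bounded or at least linear in the number of observed categories. In the second case the slope is at least the tail index, and the N1/2S model attains this value. Every intermediate concave rate becomes possible if one gives up either the moments or homogeneity.

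Theorem 2 concerns the limit $q(n)$. We have not determined whether its conclusion holds for the upper probability itself when the tail index is zero.

## A Appendix: Proofs

Throughout, $\Gamma_j$ denotes a Gamma variable with shape $j$ and unit scale, independent of all other variables.

### A.1 Proof of Theorem 1

Part (i) follows from (4), whose derivation uses only independence and positivity.

For (ii), suppose that the left side of (8) is smaller than some finite $\sigma<\sum_ia_i$. We show that $s_0<\infty$.

Choose $b_i\ge0$ with $\sum_{i=1}^kb_i=\sigma$ and $E[X_i^{b_i}]<\infty$, and an integer $p\ge\max(1,b_1,\dots,b_k)$. Put

$$V=\sum_{i=1}^kX_i,\qquad \Omega=\prod_{i=1}^k\Big(\frac{X_i}V\Big)^p,\qquad Z_N=E\Big[\Omega\Big(\frac V{V+X_0}\Big)^N\Big].$$

Since $0<\Omega\le1$ and $\Omega V^\sigma\le\prod_iX_i^{b_i}$, independence gives

$$E[\Omega(1+V)^\sigma]<\infty.\tag{14}$$

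For $N\ge kp$ we have $Z_N=E[\prod_{i=1}^kP_i^p\,(P_1+\dots+P_k)^{N-kp}]$. Expanding the last factor shows that $1-Z_{N+1}/Z_N$ is a weighted average of $E[P_0|n]$ over positive counts with sum $N$. Hence $Z_{N+1}\ge(1-\sigma/N)Z_N$ for all large $N$. Multiplying these inequalities, and adjusting the constant for the finitely many initial indices, we obtain

$$(M+1)^\sigma Z_M\le C_1N^\sigma Z_N\qquad(0\le M\le N,\ N\ge1).\tag{15}$$

Let $\varphi=e^{-\psi_0}$, and choose $v_0>0$ with $c_1=E[\Omega;V\ge v_0]>0$. From $(1+X_0/V)^{-M}\ge e^{-MX_0/V}$ we get $Z_M\ge c_1\varphi(M/v_0)$.

Given $x>0$, take $M=\min(N,\lfloor v_0N/x\rfloor)$. Then $M/v_0\le N/x$ and $N/(M+1)\le\max(1,x/v_0)$. As $\varphi$ is decreasing, (15) yields

$$\varphi(N/x)\le C_2(1+x)^\sigma Z_N\qquad(x>0,\ N\ge1).\tag{16}$$

For a bound in the other direction, put $\xi_N=N/\Gamma_N$ and $T_N=V\xi_N$. Since $E[e^{-z\Gamma_N}]=(1+z)^{-N}$, we have $Z_N=E[\Omega\,\varphi(N/T_N)]$. Splitting this expectation at $T_N=D$ and using (16),

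$$Z_N\le\varphi(N/D)+C_2Z_N\,E[\Omega(1+T_N)^\sigma;\,T_N>D].\tag{17}$$

Now $1+T_N\le(1+V)(1+\xi_N)$, and $T_N>D$ implies $V>\sqrt D$ or $\xi_N>\sqrt D$. Moreover, $\xi_N$ is independent of $(\Omega,V)$, and $E[(1+\xi_N)^{\sigma+1}]$ is bounded for large $N$. Together with (14), these facts show that the expectation in (17) tends to zero as $D\to\infty$, uniformly in large $N$.

We can therefore fix $D$ such that $Z_N\le2\varphi(N/D)$ for all large $N$. Taking $x=2D$ in (16) gives

$$\varphi\big(N/(2D)\big)\le C_3\,\varphi(N/D).$$

The function $\psi_0$ is concave, so $u\psi_0'(u)\le2(\psi_0(u)-\psi_0(u/2))$. Thus $u\psi_0'(u)\le2\log C_3$ at the points $u=N/D$ with $N$ large. Because $\psi_0'$ is nonincreasing, twice this bound holds between consecutive such points. On bounded intervals, $u\psi_0'(u)\le\psi_0(u)$ is bounded. Hence $s_0<\infty$.

### A.2 Proof of Corollaries 1 and 2

In a homogeneous model, $\psi_0=t_0\psi$, where $t_0$ is the total weight of the unobserved categories, and $a_i=a$. Theorem 1 gives $S_k\le s^*$, and it gives (9) when $s^*=\infty$.

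Let $U_0$ have density $\psi'e^{-\psi}$, and put $M_j=E[L(U_0)^j]$. For $k$ different observations, (7) becomes

$$k\,q(1,\dots,1)=M_k/M_{k-1}\ge M_k^{1/k}\ge M_1.\tag{18}$$

The inequalities hold because $M_0=1$ and, by the Cauchy–Schwarz inequality, the ratios $M_j/M_{j-1}$ are nondecreasing. Since $L$ is continuous and $U_0$ has positive density, $M_k^{1/k}\to s^*$. Hence $S_k\to s^*$.

Now let $\nu(dx)=\kappa(x)dx/x$ with $\kappa$ nonincreasing. Fix $u$ and a category of weight $t$, and omit the index of the category. The sequence

$$r_j=(j+1)\tau_{j+1}(u)=E[\kappa(\Gamma_{j+1}/u)],\qquad j\ge0,$$

is nonincreasing, and $r_0=L(u)$. Differentiating (6) in $z$ gives

$$(p+1)\pi_{p+1}=t\sum_{j=0}^pr_j\pi_{p-j}.\tag{19}$$

Subtracting the same identity for $p-1$ and dividing by $\pi_p$, we find

$$d_p=t\,r_p+t\sum_{j=1}^p(r_{j-1}-r_j)\Big(1-\frac{\pi_{p-j}}{\pi_p}\Big).\tag{20}$$

So $d_p\le tr_0\le ts^*$. Summing (4) over $A$ and over its complement gives $|N\,E[P_A|n]-n_A|\le s^*$. This completes the proof of Corollary 1.

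For Corollary 2, let $0<c'<c$. The hypothesis gives $E[P_1^{N+1}]\le(1-c'/N)E[P_1^N]$ for large $N$, and so $E[P_1^N]=O(N^{-c'})$. Choose $x_0$ with $\Pr(X_0\le x_0)>0$. Since $P_1^N\ge e^{-1}$ when $X_1\ge NX_0$,

$$\Pr(X_1\ge Nx_0)\Pr(X_0\le x_0)\le e\,E[P_1^N]=O(N^{-c'}).$$

Thus $a\ge c'$ for every $c'<c$, and Corollary 1 applies.

### A.3 Proof of Theorem 2

Let $F$ be the law of $W$. For positive counts $n_1,\dots,n_k$, put $\bar x=x_0+\dots+x_k$ and $R=x_0/\bar x$, and define

$$\mu_n(dx)=F(dx_0)\prod_{i=1}^k(x_i/\bar x)^{n_i}\nu(dx_i).$$

The Gamma integral used for (3) shows that $\mu_n$ is finite and that $q(n)=\int R\,d\mu_n/\int d\mu_n$.

Let $Z_M=\int(1-R)^Md\mu_n$. By the multinomial expansion, $1-Z_{M+1}/Z_M$ is a weighted average of values $q(n')$, where $n'$ has $k$ positive counts with sum $N+M$. The hypothesis therefore places $Z_M$ between positive multiples of $M^{-Cg(k)}$ and $M^{-cg(k)}$.

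For $\sigma>0$ we have $R^{-\sigma}=\sum_M\binom{M+\sigma-1}M(1-R)^M$, with coefficients of order $M^{\sigma-1}$. It follows that

$$\int R^{-\sigma}d\mu_n<\infty\ \text{ if }\sigma<cg(k),\qquad \int R^{-\sigma}d\mu_n=\infty\ \text{ if }\sigma\ge Cg(k).\tag{21}$$

By (18), $Cg(k)\ge M_1>0$. So $g(k)\asymp1$ if $g$ is bounded. Assume from now on that $g$ is unbounded.

Fix $0<b<cg(1)$, and apply the first part of (21) with $k=1$ and $\sigma=b$. By Tonelli's theorem, the integral in $x_1$ is finite for some $x_0>0$. Hence $\int_1^\infty x^b\nu(dx)<\infty$.

For general $k$, fixing $x_1,\dots,x_k$ in the same way gives $E[W^{-\sigma}]<\infty$ for $0<\sigma<cg(k)$. Since $g$ is unbounded, $W$ has negative moments of all orders.

Now take all counts at least $b+1$. Then $(x_i/\bar x)^{n_i}\le(x_i/\bar x)^b\min(1,x_i)\max(1,1/x_0)$, so

$$\int R^{-kb}d\mu_n\le E\big[W^{-kb}\max(1,1/W)^k\big]\Big(\int x^b\min(1,x)\,\nu(dx)\Big)^k<\infty.$$

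The second part of (21) gives $Cg(k)>bk$. Finally, $cg(k)\le k\,q(1,\dots,1)\le k$. Thus $g(k)\asymp k$.

### A.4 Proof of Proposition 1

Put $\ell(z)=\kappa(e^{-z})$ and $H=h+\log\lambda$. The function $\ell$ is continuous and nondecreasing, and it tends to zero at $-\infty$.

Both $h(v)/v$ and $\log\lambda(v)/v$ are nonincreasing, so $h$ and $\log\lambda$ are subadditive. Both $\ell$ and $\log\ell$ are $\frac12$-Lipschitz on each half-line, and hence on the whole line. For $v\ge0$ this gives

$$\ell(z+v)\le e^{v/2}\ell(z),\qquad \ell\big(z+\log(1+\ell(z))\big)\le\tfrac32\ell(z).\tag{22}$$

Considering separately the cases $z\ge0$, $z+v\le0$ and $z<0<z+v$, we also have

$$\ell(z+v)\le e^{H(v)}\ell(z),\qquad \ell(z+v)\le\ell(z)+\lambda(v).\tag{23}$$

We first treat one category, of weight $t\le1$, in the notation of (19). Write $u=e^y$ and

$$\ell_p=\ell(y-\log(p+1)),\qquad F_p=\sum_{j=0}^p\pi_j,\qquad \chi_p=\frac{(p+1)\pi_{p+1}}{F_p}=-\frac{\partial\log F_p}{\partial y}.$$

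**Lemma 1.** *With $K=729$, for all $p\ge0$ and all real $y$,*

$$d_p\le Kt\ell_p,\qquad \tfrac12t\ell_p\le\chi_p\le Kt\ell_p.$$

*Proof.* Let $\xi=\Gamma_{j+1}/(j+1)$. By (22),

$$(1+\xi)^{-1/2}\le\ell(y-\log\Gamma_{j+1})/\ell_j\le1+\xi^{-1/2}.$$

The left side has mean at least $2^{-1/2}$, by Jensen's inequality. The mean of $\xi^{-1/2}$ is $\sqrt\pi$ for $j=0$ and at most $\sqrt{(j+1)/j}$ otherwise. Therefore

$$\tfrac12\ell_j\le r_j\le3\ell_j.\tag{24}$$

By (19), $\chi_p$ is a weighted average of $tr_0,\dots,tr_p$, which proves the lower bound. From (22) and (24) we also get, for every integer $J\ge0$,

$$\sum_{j<J}r_j\le3\ell_J\sum_{j<J}\sqrt{\frac{J+1}{j+1}}\le9J\ell_J.\tag{25}$$

We prove the two upper bounds together by induction. Assume that they hold at all indices below $p$, and put

$$Q=9K(1+\ell_p),\qquad J=\Big\lfloor\frac{p+1}Q\Big\rfloor\le\frac p2,\qquad \eta=\frac{3K\ell_p}{p+1}.$$

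For $p-J\le i<p$ we have $i+1\ge(p+1)/2$, and so $\ell_i\le\sqrt2\,\ell_p$. The induction hypothesis gives $\max(d_i,\chi_i)/(i+1)\le\eta$. Consequently,

$$\frac{\pi_{i+1}}{F_p}\le\frac{\chi_i}{i+1}\le\eta,\qquad \frac{\pi_{i+1}}{\pi_i}=\frac{i+d_i}{i+1}\le1+\eta.$$

The first inequality bounds the terms with $j<J$ in (19), after division by $F_p$. The second gives $1-\pi_{p-j}/\pi_p\le j\eta$ for the terms with $j\le J$ in (20), and $\sum_{j=1}^Jj(r_{j-1}-r_j)\le\sum_{j<J}r_j$. In either formula, the remaining terms contribute at most $tr_J$. Using (24), (25) and $3J\eta\le1$, we obtain

$$\max(d_p,\chi_p)\le tr_J+t\eta\sum_{j<J}r_j\le3t\ell_J(1+3J\eta)\le6t\ell_J.$$

Since $J+1>(p+1)/Q$, the two inequalities in (22) give $\ell_J\le\frac32\sqrt{9K}\,\ell_p$. Hence

$$\max(d_p,\chi_p)\le27\sqrt K\,t\ell_p=Kt\ell_p.$$

When $p=0$ we have $J=0$, so the induction hypothesis is not used. ■

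Now fix $m$, the weights and the counts. Let $Y=\log U$ and

$$B(y)=\sum_{i=1}^mt_i\,\ell(y-\log(n_i+1)).$$

Summing (4) over $A$ and over its complement, Lemma 1 gives

$$|N\,E[P_A|n]-n_A|\le K\,E[B(Y)].\tag{26}$$

Put $n_i'=\max(n_i-1,0)$. The density $f$ of $Y$ is proportional to

$$\prod_{i:\,n_i>0}\chi_{i,n_i'}(y)\ \prod_{i=1}^mF_{i,n_i'}(y).$$

When $y$ increases by $x\ge0$, each of the $k$ factors in the first product is multiplied by at most $2Ke^{H(x)}$, by Lemma 1 and (23). The second product has logarithmic derivative at most $-B(y)/2$. Since $B$ is nondecreasing,

$$f(y+x)\le f(y)\exp\big(k\log(2K)+kH(x)-xB(y)/2\big).\tag{27}$$

Fix $v>0$ and put $\beta=4k(\log(2K)+H(v))/v$. If $B<\beta$ everywhere, then $E[B(Y)]\le\beta$.

Otherwise, choose $y_0$ with $B(y_0)=\beta$. As $H(x)/x$ is nonincreasing, the exponent in (27) is at most $-\beta x/4$ for $y\ge y_0$ and $x\ge v$. Integrating over $y\ge y_0$ gives $\Pr(Y>y_0+x)\le e^{-\beta x/4}$ for $x\ge v$. Hence

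$$E[(Y-y_0)^+]\le v+4/\beta\le2v.$$

By (23) and $\sum_it_i=1$, we have $B(Y)\le\beta+\lambda((Y-y_0)^+)$. Concavity of $\lambda$ then gives $E[B(Y)]\le\beta+2\lambda(v)$. In both cases, (26) yields (11) with $C_0=30K$.

### A.5 Proof of Theorem 3

*Construction.* Choose $0=v_0<v_1<\cdots$ with nondecreasing gaps such that, for every $j\ge1$,

$$v_j\ge(j+1)^2,\qquad (j+2)\log w(e^v)\le v/4\ \text{ for all }v\ge v_j.$$

Let $\rho$ be piecewise linear with $\rho(v_j)=j+1$. It is concave and unbounded, has slope at most $1/2$, and satisfies $\rho(v)\le\sqrt{1+v}$. Define

$$\lambda(v)=g(\rho(v)),\qquad h(v)=\frac{v\,\lambda(v)}{2\rho(v)}.$$

The function $g(x)/x$ is nonincreasing, and it is at most $1$ for $x\ge1$. The function $v/\rho(v)$ is nondecreasing, and $h(v)\ge v/(2\sqrt{1+v})$. Hence $\lambda$ and $h$ satisfy the conditions of Section 4. For $v\ge v_1$ we have $\log w(e^v)\le h(v)/2$, so

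$$\int_1^\infty w\,d\nu=\int_0^\infty w(e^v)e^{-h(v)}dv<\infty.$$

*Upper bound.* Take $v=v_k\ge k$ in (11). Then $\lambda(v)=g(k+1)\le2g(k)$. Also $kh(v)/v\le\lambda(v)/2$ and $k(1+\log\lambda(v))/v\le\lambda(v)$. It follows that $I_k\le10C_0\,g(k)$.

*Lower bound.* Every $S_k$ is positive, so it suffices to treat large $k$. Let $p$ be the largest integer with $\rho(\log p)\le k/192$, and put $v=\log p$. Then $v\to\infty$ as $k\to\infty$, and $\rho(v)\ge k/200$ for large $k$.

Take all $k$ counts equal to $p$, and regard the $r_j$ as functions of $y=\log u$. By (7), $Nq(n)=E[r_0(Y)]$, where $Y$ now has density proportional to

$$f(y)=r_{p-1}(y)^k\,e^{-\psi(e^y)}.$$

Let $c_h=\int_0^\infty e^{-h}$. By (24) and $(k-1)h(v/2)\ge kh(v)/4$,

$$\int_{-\infty}^{v/2}f\le3^k\int_{v/2}^\infty e^{-kh}\le3^kc_h\,e^{-kh(v)/4}.$$

Since $\psi(e^y)=\int_{-\infty}^yr_0$, we also have, for $v\ge1$,

$$\psi(e^{v+1})\le3c_h+12v\lambda(v)=3c_h+24\rho(v)h(v)\le3c_h+kh(v)/8.$$

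As $r_{p-1}(y)\ge1/2$ for $y\ge v$, this gives

$$\int_v^{v+1}f\ge2^{-k}e^{-3c_h-kh(v)/8}.$$

Because $h(v)\to\infty$, the second integral of $f$ exceeds the first for large $k$. Thus $\Pr(Y>v/2)\ge1/2$. Since $r_0$ is nondecreasing in $y$,

$$S_k\ge\tfrac12r_0(v/2)\ge\tfrac14\lambda(v/2)\ge\tfrac18g(\rho(v))\ge\frac{g(k)}{1600}.$$

### A.6 Proof of Corollary 3

Here $\lambda(v)=1+v/2$ and $h(v)=2\log(1+v/4)$, which satisfy the conditions of Section 4. The upper bound follows from (11) with $v=\sqrt{k\log(k+1)}$.

For $y\ge0$, (24) gives

$$\psi(e^y)\le3(4+y+y^2/4)\le12\,\ell(y)^2.$$

If $N\ge12$, the solution $y_N$ of $\psi(e^{y_N})=N$ is therefore nonnegative, and $r_0(y_N)\ge\sqrt{N/48}$. The variable $U_0$ in (18) exceeds $e^{y_N}$ with probability $e^{-N}$, and $L$ is nondecreasing. Hence

$$N\,q(1,\dots,1)\ge M_N^{1/N}\ge e^{-1}\sqrt{N/48}\ge\sqrt N/19.$$

### A.7 Proof of Theorem 4

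For $X_i=\beta_i/G_i$, a change of variable gives

$$\pi_{i,p}(u)=\frac{(\beta_iu)^{a_i}}{\Gamma(a_i)\,p!}\int_0^\infty z^{p-a_i-1}e^{-z-\beta_iu/z}dz.\tag{28}$$

The integral decreases in $u$, so $d_{i,p}\ge-a_i$. Summing (4) over the observed categories in $A$ yields $N\,E[P_A|n]\ge n_A-g(k_A)$.

To approach this bound, fix $0<\eta<1$. Give the observed categories in $A$ the shape $(1-\eta)g(k_A)/k_A$, and give all other categories the shape $\eta g(1)/m$. Since $g(x)/x$ is nonincreasing, the shapes in any nonempty set $A'$ add up to at most $(1-\eta)g(|A'|)+\eta g(1)\le g(|A'|)$. So (12) holds, and all shapes are less than $1$.

Choose $j\notin A$. Set $\beta_j=1$, and let $\beta_i=\varepsilon\downarrow0$ for $i\ne j$. For $i\ne j$ and $p\ge1$, (28) gives

$$\varepsilon^{-a_i}\pi_{i,p}(u)\ \uparrow\ \frac{\Gamma(p-a_i)}{\Gamma(a_i)\,p!}\,u^{a_i}.$$

Also $\pi_{i,0}\to1$ and $\pi_{i,1}\to0$, and both are at most $1$.

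Let $\sigma$ be the sum of the shapes of the observed categories other than $j$. After division by $\varepsilon^\sigma$, the integrands in (3) for the numerator and denominator of $E[P_i|n]$, $i\ne j$, are dominated by a multiple of $u^{\sigma-1}\pi_{j,n_j}(u)$. This function has integral $\Gamma(n_j+\sigma)E[G_j^\sigma]/n_j!$, which is finite because $n_j+\sigma>0$.

By dominated convergence, $N\,E[P_i|n]$ tends to $n_i-a_i$ if $i$ is observed, and to $0$ otherwise. Summing over $A$ and letting $\eta\to0$ gives the lower expectation in (13). The upper expectation follows by taking complements.

Finally, let $X_0,\dots,X_k$ be inverse-Gamma variables with arbitrary positive shapes. The bound $d_{i,p}\ge-a_i$ gives $N\,E[P_0|n]\le a_1+\dots+a_k$. All negative moments of $X_0$ are finite, so its Laplace transform decays faster than every power, and $s_0=\infty$. Hence equality holds in (8).
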